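\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\toP}{\stackrel{\mathcal P}{\rightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}

\title{A Short Proof of the Asymptotics of Maximum Likelihood Estimation\\
for Spatial-Temporal Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\section*{Abstract}
\end{center}

Zhang and Zheng (2012) stated consistency and asymptotic normality theorems for
Gaussian regression with spatial-temporal autoregressive errors. We give a short,
self-contained proof. Consistency comes from the Cauchy--Schwarz inequality in a
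finite-dimensional space that contains all the centered log-likelihood ratios.
Normality comes from one identity, which serves for every spatial regime. Once two
misprints are corrected, the normality theorem holds with no added assumption and
under a weaker rate condition. The consistency theorem needs a temporal stability
condition that the original proof uses but does not state. We prove it under a weak
form of that condition, and show by example that it is false without one.

\medskip\noindent
{\it Keywords:} Gaussian quadratic forms; Kullback--Leibler divergence; local
asymptotic normality; simultaneous autoregression; temporal stability

\section{Introduction}

When a response is recorded repeatedly on a lattice, a common model is a linear
regression whose errors depend on the current errors at neighboring sites and on their
own past. The accuracy of the maximum likelihood estimate (MLE) then depends on the
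number of sites, the number of time points and the size of the neighborhoods. Zhang and
Zheng (2012), henceforth ZZ, described this dependence in two theorems. The purpose of
this note is to prove them by an elementary argument.

For purely spatial data, Mardia and Marshall (1984) treated Gaussian regression with a
general covariance. Lee (2004) developed the theory for spatial autoregressions with
growing neighborhoods, and Zheng and Zhu (2012) related it to increasing domain, infill
and hybrid asymptotics. Gupta and Robinson (2018) let the number of parameters grow.
For spatial-temporal data, Yu, de Jong and Lee (2008) studied dynamic panels, and Ma et
al.\ (2021) studied autoregressive errors with symmetric weights; both impose temporal
stability. ZZ follow Lee's method. They profile the likelihood, prove uniform
convergence of the profile, establish convergence of the Hessian entry by entry, and
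invoke the central limit theorems of Kelejian and Prucha (2001) and Lee (2004). Bounded
and growing neighborhoods receive separate normality proofs. Bachoc (2020) gives a
compact account of a similar method for zero-mean stationary fields. Liu, Xu and Lee
(2022) obtain consistency from concavity, but the log-determinant need not be concave
for the nonsymmetric weights allowed here.

Our proof needs no profiling, uniform law of large numbers or Hessian convergence, and
it quotes no limit theorem for quadratic forms. It rests on two observations. First,
the centered log-likelihood ratios span a space of bounded dimension, and their
variances are controlled by their means. This bounds the Kullback--Leibler divergence
at the MLE in a few lines, although the parameter space is not compact. Second, the
matrix that standardizes the errors is exactly linear in suitable coordinates, so the
quadratic expansion of the likelihood has just three explicit remainder terms.

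The individual devices are known. Bounding a supremum through an orthonormal basis, and
comparing variance with excess risk, are standard for minimum contrast estimates
(Birg\'e and Massart, 1998). Dividing the coefficients by the error scale is the
reparametrization of Olsen (1978), also used by Liu, Xu and Lee (2022). The quadratic
expansion is of the type introduced by Le Cam (1960), and we conclude from it as in the
proof of Theorem 5.23 of van der Vaart (1998). Diagonalizing a Gaussian quadratic form
to find its limit is classical (see Bachoc, 2020). Our counterexample adapts the
inconsistency under repeated explosive roots studied by Nielsen (2008) and by Phillips
and Magdalinos (2013).

Sections 2 and 3 set up the model and its likelihood. Section 4 states the theorems and
lists their differences from those of ZZ. Section 5 presents the counterexample, and
Section 6 concludes. Appendices A and B contain the whole proof of the theorems.
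Appendix C verifies the counterexample and is not used in that proof.

\section{Spatial-Temporal Linear Model}

There are $n$ sites and $m$ time points, and $N=nm$. The responses, stacked by time,
satisfy $Y=X\beta+\epsilon$, where $X$ is a nonrandom $N\times p$ matrix. The errors
start from $\epsilon_0=0$ and obey
\[
\epsilon_t=\sum_{k=1}^q\theta_kW_k\epsilon_t+\alpha\epsilon_{t-1}+\nu_t,
\qquad t=1,\dots,m .
\]
Here the $\nu_t$ are independent $\Nor(0,\sigma^2I_n)$ vectors and the $W_k$ are known
$n\times n$ weight matrices. The vector $\xi=(\theta',\alpha)'$ ranges over
$\Xi=\Theta\times\mathcal A$, with $\Theta\subset\mathbb R^q$ and
$\mathcal A\subset(-1,1)$ compact. This is the model of the two theorems of ZZ.

Let $U$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros
elsewhere. Put $V_k=I_m\otimes W_k$ for $k\le q$ and $V_{q+1}=F=U\otimes I_n$, and
define
\[
S_n(\theta)=I_n-\sum_{k=1}^q\theta_kW_k,\qquad
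S(\xi)=I_N-\sum_{k=1}^{q+1}\xi_kV_k .
\]
Then $S(\xi)\epsilon\sim\Nor(0,\sigma^2I_N)$, and $S(\xi)$ is block lower triangular
with diagonal blocks $S_n(\theta)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\fro{\cdot}$ for the
Frobenius norm, $\langle M_1,M_2\rangle=\tr(M_1'M_2)$, and $|M|$ for the absolute value
of the determinant. Limits are taken as $N\to\infty$ with $p$ and $q$ fixed. The
positive constants $c$ and $C$ may change from line to line.

\section{Maximum Likelihood Estimation}

For $\eta=(\beta',\xi',\sigma^2)'$ the log-likelihood is, apart from a constant,
\[
\ell(\eta)=-\tfrac N2\log\sigma^2+\log|S(\xi)|
-\|S(\xi)(Y-X\beta)\|^2/(2\sigma^2).
\]
The MLE $\hat\eta$ is any measurable maximizer over
$\mathbb R^p\times\Xi\times(0,\infty)$. Under the assumptions below, one exists almost
surely for large $N$. A subscript $0$ marks true values, and $S_0=S(\xi_0)$. Set
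\[
z=\frac{S_0(Y-X\beta_0)}{\sigma_0},\qquad \tau=\frac{\sigma_0}{\sigma},\qquad
A=\tau S(\xi)S_0^{-1},\qquad b=\frac{S(\xi)X(\beta-\beta_0)}{\sigma}.
\]
Then $z\sim\Nor(0,I_N)$, and
\begin{equation}\label{eq:L}
L(\eta):=\ell(\eta_0)-\ell(\eta)=\tfrac12\|Az-b\|^2-\tfrac12\|z\|^2-\log|A| .
\end{equation}
For a nonrandom square matrix $M$ and vector $a$ we have $\E z'Mz=\tr M$ and
\begin{equation}\label{eq:var}
\Var(z'Mz+a'z)=\tr M^2+\fro{M}^2+\|a\|^2 .
\end{equation}

Let $G_k=V_kS_0^{-1}$ for $k\le q+1$, let $H=G_{q+1}$, and let
$G_{q+2}=I_N/(2\sigma_0^2)$. At $\eta_0$ the score for $\beta$ is $X'S_0'z/\sigma_0$,
and the other $q+2$ scores are $z'G_kz-\tr G_k$. The Fisher information
$\Info(\eta)=-\E_\eta\{\partial^2\ell(\eta)/\partial\eta\,\partial\eta'\}$ is the
covariance matrix of the score. Hence
\begin{equation}\label{eq:info}
\Info(\eta_0)=\operatorname{diag}\Big(\sigma_0^{-2}X'S_0'S_0X,\
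\big[\tr(G_kG_l)+\langle G_k,G_l\rangle\big]_{k,l=1}^{q+2}\Big).
\end{equation}

\section{Asymptotic Properties}

The spatial regime enters through a sequence $h=h_n$. For row-standardized weights, $h$
is the order of the number of neighbors of a site. It is bounded under increasing
domain asymptotics, of order $n$ under infill asymptotics, and in between under hybrid
asymptotics. Define
\[
v(\xi)=\frac1N\fro{S(\xi)S_0^{-1}}^2,\qquad
f(\theta)=\frac hn\log\frac{|S_n(\theta)|}{|S_n(\theta_0)|},\qquad
Q(\xi)=h\log v(\xi)-2f(\theta).
\]
The arithmetic-geometric mean inequality gives $Q\ge0$. The assumptions of ZZ are as
follows.
\begin{itemize}
\item[(A.1)] Each $W_k$ has zero diagonal, its entries are uniformly $O(1/h)$, and
$h\ge c$.
\item[(A.2)] The absolute row and column sums of the $W_k$ are uniformly bounded.
\item[(A.3)] $S_n(\theta)$ is invertible for every $n$ and every $\theta\in\Theta$.
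\item[(A.4)] The absolute row and column sums of $S_n(\theta)^{-1}$ are bounded
uniformly in $n$ and $\theta\in\Theta$, and $\xi_0$ is an interior point of $\Xi$.
\item[(A.5)] The entries of $X$ are uniformly bounded, and
$N^{-1}X'S(\xi)'S(\xi)X$ has a nonsingular limit for each $\xi\in\Xi$.
\item[(A.6)] $\liminf Q(\xi)>0$ for each $\xi\in\Xi$ other than $\xi_0$.
\end{itemize}

ZZ ask in (A.6) for a nonzero limit, which is more than we need. Their display has
$S(\xi)'S(\xi)$ and $S_0'S_0$ in place of the inverses of these matrices, which turns
$-2f$ into $+2f$. This is the first misprint. The quantity that their proof uses is
$Q$, and the printed condition does not identify the parameter (see Section 5).

The proofs in ZZ also treat $S_0^{-1}$ as bounded in norm. Assumption (A.4) does not
give this when $m\to\infty$, because the errors may explode over time. We use a weaker
condition.
\begin{itemize}
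\item[(A.7)] $\fro{G_k}^2=O(N/h)$ and $\|G_k\|^2=o(N/h)$ for $k=1,\dots,q$.
\end{itemize}
By (A.1) and (A.2), $\fro{V_k}^2=O(N/h)$ for $k\le q$. So, given $h/N\to0$, (A.7) holds
whenever $\|S_0^{-1}\|$ is bounded. In particular it is automatic when $m$ is bounded,
and when $|\alpha_0|\sup_n\|S_n(\theta_0)^{-1}\|<1$.

\begin{Thm}\label{thm:cons}
If (A.1)--(A.7) hold and $h/N\to0$, then $\hat\eta\toP\eta_0$.
\end{Thm}

This is Theorem 1 of ZZ with (A.7) added. Proposition \ref{prop:ex} below shows that
their statement is false without such an addition. The next theorem does not assume
(A.7), because its own hypotheses imply it.

\begin{Thm}\label{thm:norm}
Let (A.1)--(A.6) hold.
\begin{itemize}
\item[(i)] Suppose that $h=O(1)$ and that $N^{-1}\Info(\eta)$ has a positive definite
limit for each $\eta$. Then
\[
\sqrt N(\hat\eta-\eta_0)\toD\Nor(0,\Sigma_{\eta_0}),\qquad
\Sigma_{\eta_0}^{-1}=\lim N^{-1}\Info(\eta_0).
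\]
\item[(ii)] Suppose that $h\to\infty$, that $h/N\to0$, and that
$hN^{-1}\Info_{\theta\theta}(\eta)$ has a positive definite limit for each $\eta$. Then,
jointly and with independent limits,
\begin{align*}
\sqrt N(\hat\beta-\beta_0)&\toD\Nor(0,\Sigma_{\beta_0}),&
\sqrt N(\hat\sigma^2-\sigma_0^2)&\toD\Nor(0,2\sigma_0^4),\\
\sqrt{N/h}\,(\hat\theta-\theta_0)&\toD\Nor(0,\Sigma_{\theta_0}),&
\sqrt N(\hat\alpha-\alpha_0)&\toD\Nor(0,\Sigma_{\alpha_0}).
\end{align*}
Here $\Sigma_{\beta_0}=\sigma_0^2\lim N(X'S_0'S_0X)^{-1}$,
$\Sigma_{\theta_0}^{-1}=\lim hN^{-1}\Info_{\theta\theta}(\eta_0)$ and
$\Sigma_{\alpha_0}=\lim N/\tr(H^2+H'H)$.
\end{itemize}
In both cases (A.7) holds and $\hat\eta$ is consistent.
\end{Thm}

Theorem \ref{thm:norm} compares with Theorem 2 of ZZ as follows.
\begin{itemize}
\item In (ii), ZZ require $h^{1+\delta}/N\to0$ for some $\delta>0$ and give only the
marginal limits. Like them, we presuppose the limit defining $\Sigma_{\alpha_0}$. We
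show that it exists if $m$ is fixed, and equals $1-\alpha_0^2$ if $m\to\infty$.
\item ZZ print $\hat\alpha^2-\alpha_0^2$ for $\hat\alpha-\alpha_0$. This is the second
misprint: by the delta method, the squared version has limiting variance
$4\alpha_0^2\Sigma_{\alpha_0}$.
\item We read their expected negative Hessian at $\eta$ as $\Info(\eta)$. If the
expectation were taken under $\eta_0$, its last diagonal entry would be negative for
large $\sigma^2$, and the hypothesis of (i) could never hold.
\item Their hypothesis in (ii) ranges over $\theta\in\Theta$ and leaves the other
coordinates of $\eta$ free. We take this to mean every $\eta$, as in (i). Points other
than $\eta_0$ serve only to deduce (A.7). If (A.7) is assumed instead, for example
through a bound on $\|S_0^{-1}\|$, the limits are needed at $\eta_0$ alone.
\end{itemize}

\section{A Counterexample}

Let $m\to\infty$ and $n=4+\lceil4^m/m\rceil$, so that $N\sim4^m$. Take $h=1$ and $q=4$,
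and arrange $\theta$ as a $2\times2$ matrix $\Gamma$. Define the weights by
\[
\sum_k\theta_kW_k=\operatorname{diag}\left(
\begin{pmatrix}0&\Gamma\\ \Gamma&0\end{pmatrix},\,0\right),
\]
so that only the first four sites interact. There is one covariate, equal to $0$ at
these sites and to $1$ elsewhere. The parameter sets are
$\|\Gamma-\frac34I\|\le\frac18$ and $\frac14\le\alpha\le\frac34$. The true values are
$\Gamma_0=\frac34I$, $\alpha_0=\frac12$, $\sigma_0=1$ and $\beta_0=0$.

\begin{Prop}\label{prop:ex}
This model satisfies (A.1)--(A.5) and $h/N\to0$. For each $\xi\ne\xi_0$, both $Q(\xi)$
and the expression printed in (A.6) of ZZ have a finite positive limit. Nevertheless
$\hat\eta$ is not consistent.
\end{Prop}

A separate example shows why the sign in (A.6) had to be corrected. Fix $m\ge2$, let
$q=h=1$, and let $W_1$ be the cyclic shift. Take
$\Theta=[\frac14,\frac34]\cup[\frac32,\frac52]$ and $\xi_0=(\frac12,0)'$. Then
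\[
v\to1+\tfrac43(\theta-\tfrac12)^2+\tfrac43(1-\tfrac1m)\alpha^2,\qquad
f\to\max(0,\log\theta),
\]
so the printed condition holds. Yet $(\theta,\alpha,\sigma)=(2,0,2\sigma_0)$ gives the
true distribution of $Y$, because $S_n(2)'S_n(2)=4S_n(\frac12)'S_n(\frac12)$.

\section{Conclusions and Discussion}

Both theorems follow from the single formula \eqref{eq:L}. Its mean and variance give
consistency, and expanding the square in it gives normality. The normality proof is the
same for bounded and growing neighborhoods, except for the evaluation of the limiting
information matrix. The argument relies on Gaussian errors, which are part of the model
of ZZ, and it does not replace Lee's method for quasi-likelihood estimation under
moment conditions. We also do not claim that (A.7) is the weakest condition under which
the MLE is consistent.

\section*{Appendix A: Proof of Theorem 1}

\subsection*{Matrix bounds}

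By (A.1)--(A.4), the spectral norms of $W_k$, $S_n(\theta)$, $S_n(\theta)^{-1}$ and
$S(\xi)$ are uniformly bounded. The matrix $W_kS_n(\theta)^{-1}$ has entries $O(1/h)$
and bounded absolute row sums. Hence, uniformly in $\theta$,
\begin{equation}\label{eq:W}
\tr\{W_kS_n(\theta)^{-1}\}=O(n/h),\qquad \fro{W_kS_n(\theta)^{-1}}^2=O(n/h).
\end{equation}
For any square matrix $D$ with $\|D\|\le\frac12$, the logarithmic series and the bound
$|\tr D^j|\le\|D\|^{j-2}\fro{D}^2$ for $j\ge2$ give
\begin{equation}\label{eq:logdet}
\big|\log|I-D|+\tr D+\tfrac12\tr D^2\big|\le\|D\|\,\fro{D}^2 .
\end{equation}

Let $T=(I-\alpha_0F)^{-1}$, so that $\|T\|\le(1-|\alpha_0|)^{-1}$. Multiplying
$T^{-1}=S_0+\sum_{k\le q}\theta_{0k}V_k$ by $T$ on the left and $S_0^{-1}$ on the right
gives
\[
S_0^{-1}=T+R,\qquad R=T\sum_{k\le q}\theta_{0k}G_k .
\]
By (A.7), $\fro{R}^2=O(N/h)$ and $\|R\|^2=o(N/h)$. With $\kappa=\fro{H}^2/N$, it follows
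that, for $k\le q$ and large $N$,
\begin{equation}\label{eq:G}
\|S_0^{-1}\|^2=o(N/h),\qquad c\le\kappa\le C,\qquad
\tr G_k=O(N/h),\qquad \langle G_k,H\rangle=O(N/h).
\end{equation}
The lower bound on $\kappa$ holds because $\fro{H}\ge\fro{F}/\|S_0\|$ and
$\fro{F}^2=n(m-1)$; note that (A.6) excludes $m=1$, for which $Q(\theta_0,\alpha)=0$.
The bound on $\tr G_k$ follows from \eqref{eq:W} by block triangularity. For the last
bound, write
\[
\langle G_k,H\rangle=\langle V_kT,FT\rangle+\langle R,V_k'FT\rangle
+\langle G_k,FR\rangle .
\]
The first term is a multiple of $\tr W_k=0$, since $F$ and $T$ act on the time index
only. The other two are $O(N/h)$ by the Cauchy--Schwarz inequality.

\subsection*{The divergence at the MLE is small}

Let $\psi(x)=x-1-\log x\ge0$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of
$A'A$. By \eqref{eq:L} and \eqref{eq:var},
\[
K(\eta):=\E L(\eta)=\tfrac12\sum_i\psi(\lambda_i)+\tfrac12\|b\|^2,\qquad
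\Var L(\eta)=\tfrac12\sum_i(\lambda_i-1)^2+\|A'b\|^2 .
\]
Since $\psi(x)=\int_1^x(t-1)t^{-1}\,dt\ge(x-1)^2/\{2\max(1,x)\}$, we have
\[
\Var L(\eta)\le2\max(1,\|A\|^2)\,K(\eta).
\]

The determinant cancels in $L-K$, which is therefore a polynomial of degree at most six
in $(\beta,\xi,1/\sigma)$. Its coefficients are centered polynomials in $z$. They span a
subspace of $L^2$ whose dimension is bounded in terms of $p$ and $q$ alone. Let
$(\phi_j)$ be an orthonormal basis of this subspace and put $Z=\sum_j\phi_j^2$. Then
$\E Z$ is the dimension, so $Z=O_p(1)$. Expanding $L-K$ in the basis and applying the
Cauchy--Schwarz inequality gives, for all $\eta$ simultaneously,
\[
\{L(\eta)-K(\eta)\}^2\le Z\Var L(\eta)\le 2Z\max(1,\|A\|^2)\,K(\eta).
\]
At the MLE we have $L\le0$, so $K^2\le(L-K)^2$. Thus
\begin{equation}\label{eq:key}
K\le2Z\max(1,\|A\|^2)\qquad\text{at }\eta=\hat\eta .
\end{equation}

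It remains to bound $\|A\|$. The diagonal blocks of $S(\xi)S_0^{-1}$ have uniformly
bounded inverses, so $v(\xi)\ge c$. As $x\le2+2\psi(x)$, we also have
$\tau^2v(\xi)=N^{-1}\sum_i\lambda_i\le2+4K/N$. Hence
\[
\|A\|^2\le C\tau^2\|S_0^{-1}\|^2\le C\|S_0^{-1}\|^2(1+K/N).
\]
By \eqref{eq:G}, \eqref{eq:key} and $h\ge c$, we get
$K(\hat\eta)\le o_p(N/h)+o_p(1)K(\hat\eta)$. Therefore
\begin{equation}\label{eq:K}
K(\hat\eta)=o_p(N/h).
\end{equation}

\subsection*{Small divergence identifies the parameter}

We show that $K(\eta_N)=o(N/h)$ implies $\eta_N\to\eta_0$ for nonrandom $\eta_N$, along
any subsequence of $N$. This means that $hK/N$ is eventually bounded away from zero
outside each neighborhood of $\eta_0$, so \eqref{eq:K} will finish the proof.

By compactness we may assume that $\xi_N\to\xi_*$. The formula for $K$ can be rewritten
as a sum of three nonnegative terms,
\begin{equation}\label{eq:split}
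2K/N=\psi\{\tau^2v(\xi)\}+Q(\xi)/h+\|b\|^2/N .
\end{equation}
In particular $Q(\xi_N)\to0$. Since
$S(\xi)S_0^{-1}=I-\sum_{k\le q+1}(\xi_k-\xi_{0k})G_k$ and $\tr H=0$, (A.7) and
\eqref{eq:G} give
\[
v(\xi)=1+\kappa(\alpha-\alpha_0)^2+\rho(\xi)/h,
\]
where $\rho$ is a quadratic polynomial with bounded coefficients and $\rho(\xi_0)=0$.

From $Q(\theta,\alpha_0)\ge0$ we obtain $2f(\theta)\le\rho(\theta,\alpha_0)\le C$. Hence
$h\log v(\xi_N)\le C$, and so $h(\alpha_N-\alpha_0)^2=O(1)$. Thus either
$\alpha_*=\alpha_0$ or $h$ is bounded, and in both cases
$v(\xi_*)\le v(\xi_N)+o(1/h)$. Moreover $f(\theta_N)-f(\theta_*)\to0$, by \eqref{eq:W}
and \eqref{eq:logdet} with $D=\sum_k(\theta_{Nk}-\theta_{*k})W_kS_n(\theta_*)^{-1}$.
Since $v\ge c$, we conclude that
\[
Q(\xi_*)\le Q(\xi_N)+o(1)\to0 ,
\]
and (A.6) forces $\xi_*=\xi_0$.

Now $v(\xi_N)\to1$, so the first term of \eqref{eq:split} gives $\sigma_N\to\sigma_0$.
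The third term gives $\beta_N\to\beta_0$, because $N^{-1}X'S(\xi_N)'S(\xi_N)X$ tends to
the nonsingular limit in (A.5) at $\xi_0$. \qed

\section*{Appendix B: Proof of Theorem 2}

In case (i) we replace $h$ by $1$, which affects none of the assumptions. Then $h/N\to0$
in both cases.

\subsection*{The hypotheses imply (A.7)}

As $\xi_0$ is interior, there is $\alpha_1\in\mathcal A$ with $|\alpha_1|>|\alpha_0|$.
For $k\le q$,
\[
V_kS(\theta_0,\alpha)^{-1}=\sum_{j=0}^{m-1}\alpha^jM_j,\qquad
M_j=U^j\otimes W_kS_n(\theta_0)^{-j-1},
\]
and $M_j$ is supported on the $j$th block subdiagonal. Apply \eqref{eq:info} with
$\alpha_1$ in place of $\alpha_0$. The information for $\theta_k$ at that point is
$\tr M_0^2+\sum_j\alpha_1^{2j}\fro{M_j}^2$, and it is $O(N/h)$ by hypothesis. By
\eqref{eq:W}, so is $\tr M_0^2$. Hence $\sum_j\alpha_1^{2j}\fro{M_j}^2=O(N/h)$, which
gives $\fro{G_k}^2=O(N/h)$. Since also $\|M_j\|\le C^{j+1}$,
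\[
\sqrt{h/N}\,\|G_k\|\le\sum_{j\ge0}
\min\big\{C^{j+1}\sqrt{h/N},\ C|\alpha_0/\alpha_1|^j\big\}\to0
\]
by dominated convergence. So (A.7) holds, and with it \eqref{eq:G} and Theorem
\ref{thm:cons}.

\subsection*{The limit distribution}

Let $d_k=\sqrt{N/h}$ for $k\le q$ and $d_{q+1}=d_{q+2}=\sqrt N$, and put
\[
\Lambda=\operatorname{diag}(\sqrt N I_p,d_1,\dots,d_{q+2}),\qquad
\Delta=\Lambda^{-1}\frac{\partial\ell(\eta_0)}{\partial\eta},\qquad
J_N=\Lambda^{-1}\Info(\eta_0)\Lambda^{-1}.
\]
The last two subsections check that $J_N$ has a positive definite limit $J$. Granting
this, we prove that
\begin{equation}\label{eq:goal}
\Lambda(\hat\eta-\eta_0)\toD\Nor(0,J^{-1}).
\end{equation}

Introduce coordinates $u=(w',u_1,\dots,u_{q+2})'$ by
\[
w=\tau\sqrt N(\beta-\beta_0),\qquad
u_k=\tau d_k(\xi_k-\xi_{0k})\ \ (k\le q+1),\qquad
u_{q+2}=2\sigma_0^2\sqrt N(1-\tau).
\]
As $\eta\to\eta_0$, we have $u=\{I+o(1)\}\Lambda(\eta-\eta_0)$. In these coordinates
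$A=I-B$ exactly, where $B$ and the leading part $b_0$ of $b$ are the linear functions
\[
B=\sum_{k=1}^{q+2}\frac{u_k}{d_k}G_k,\qquad b_0=\frac{S_0Xw}{\sigma_0\sqrt N}.
\]
By (A.5), (A.7) and \eqref{eq:G}, uniformly in $u$,
\begin{equation}\label{eq:B}
\fro{B}+\|b_0\|\le C\|u\|,\qquad \|B\|=o(1)\|u\| .
\end{equation}
The formulas for the score and \eqref{eq:var} give
\begin{equation}\label{eq:score}
u'\Delta=z'Bz-\tr B+b_0'z,\qquad u'J_Nu=\tr B^2+\fro{B}^2+\|b_0\|^2 .
\end{equation}

\medskip\noindent{\it The score.}
Fix $u$ and diagonalize $(B+B')/2$. Then $u'\Delta=\sum_i\{\mu_i(g_i^2-1)+a_ig_i\}$
with independent standard normal $g_i$. Here $\max_i|\mu_i|\le\|B\|\to0$ and
$\sum_i(2\mu_i^2+a_i^2)=u'J_Nu$. Therefore
\[
\log\E e^{u'\Delta}=\sum_i\Big\{-\mu_i-\tfrac12\log(1-2\mu_i)
+\frac{a_i^2}{2(1-2\mu_i)}\Big\}\to\tfrac12u'Ju ,
\]
and $\Delta\toD\Nor(0,J)$.

\medskip\noindent{\it The expansion.}
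We claim that, for any random sequence $\eta\toP\eta_0$,
\begin{equation}\label{eq:lan}
\ell(\eta)-\ell(\eta_0)=u'\Delta-\tfrac12u'J_Nu+o_p(1)(1+\|u\|^2).
\end{equation}
Expanding the square in \eqref{eq:L} and using \eqref{eq:score}, we find that the
remainder is exactly
\[
\big\{\log|I-B|+\tr B+\tfrac12\tr B^2\big\}+z'(b-b_0)
-\tfrac12\big\{\|Bz+b\|^2-\fro{B}^2-\|b_0\|^2\big\}.
\]

The matrix $B$ is block triangular, so the first term is unchanged if $B$ is replaced by
its block diagonal part $D=I_m\otimes\{I_n-\tau S_n(\theta)S_n(\theta_0)^{-1}\}$. We
have $\|D\|=o_p(1)$ and $\fro{D}\le C\|u\|$. By \eqref{eq:logdet}, this term is
$o_p(1)\|u\|^2$.

Next, $b-b_0=-\sigma_0^{-1}\sum_{k\le q+1}(\xi_k-\xi_{0k})(V_kX/\sqrt N)w$. Each
$V_kX/\sqrt N$ is nonrandom and has $p$ columns of bounded length. Hence both
$z'(b-b_0)$ and $\|b-b_0\|$ are $o_p(1)\|u\|$.

Finally, $\|Bz+b_0\|^2-\fro{B}^2-\|b_0\|^2$ is a quadratic form in $u$. For each fixed
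$u$ it has mean zero and variance $2\fro{B'B}^2+4\|B'b_0\|^2$, which tends to zero by
\eqref{eq:B}. By polarization its finitely many coefficients are $o_p(1)$, so it is
$o_p(1)\|u\|^2$ for random $u$ as well. In particular $\|Bz+b_0\|=O_p(1)\|u\|$, and
replacing $\|Bz+b_0\|^2$ by $\|Bz+b\|^2$ costs only $o_p(1)\|u\|^2$. This proves
\eqref{eq:lan}.

\medskip\noindent{\it The maximizer.}
Let $\hat u$ be the coordinates of $\hat\eta$, and let $\tilde u=J_N^{-1}\Delta=O_p(1)$.
Since $\eta_0$ is interior, with probability tending to one $\tilde u$ corresponds to an
admissible parameter $\tilde\eta$, and $\tilde\eta\toP\eta_0$. Apply \eqref{eq:lan} at
$\hat\eta$ and at $\tilde\eta$, and complete the square:
\[
0\le\ell(\hat\eta)-\ell(\tilde\eta)
=-\tfrac12(\hat u-\tilde u)'J_N(\hat u-\tilde u)+o_p(1)(1+\|\hat u-\tilde u\|^2).
\]
As $J$ is positive definite, $\hat u-\tilde u=o_p(1)$. This proves \eqref{eq:goal}.

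\subsection*{The case $h=O(1)$}

Here $\Lambda=\sqrt N I$, and $J_N\to\Sigma_{\eta_0}^{-1}$ by hypothesis. So
\eqref{eq:goal} is statement (i).

\subsection*{The case $h\to\infty$}

The matrices $H$ and $G_kH$ are strictly block lower triangular and so have trace zero.
By \eqref{eq:info} and \eqref{eq:G}, the $(\alpha,\sigma^2)$ entry of $J_N$ vanishes,
and the $(\theta_k,\alpha)$ and $(\theta_k,\sigma^2)$ entries are
$O(N/h)/(d_k\sqrt N)=O(h^{-1/2})$. The $(\alpha,\alpha)$ entry is
\[
N^{-1}\tr(H^2+H'H)=\kappa=N^{-1}\fro{FT}^2+o(1)
=\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)\alpha_0^{2j-2}+o(1).
\]
It lies between $c$ and $C$, converges if $m$ is fixed, and tends to
$(1-\alpha_0^2)^{-1}$ if $m\to\infty$. With (A.5) and the hypothesis on
$\Info_{\theta\theta}$, we obtain
\[
J_N\to\operatorname{diag}\big(\Sigma_{\beta_0}^{-1},\ \Sigma_{\theta_0}^{-1},\
\Sigma_{\alpha_0}^{-1},\ (2\sigma_0^4)^{-1}\big).
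\]
So \eqref{eq:goal} is statement (ii). \qed

\section*{Appendix C: Proof of Proposition 1}

Assumptions (A.1)--(A.4) are immediate, and the limit in (A.5) is $(1-\alpha)^2$. Let
$x_t,y_t\in\mathbb R^2$ be the sum and the difference, divided by $\sqrt2$, of the
errors at sites $(1,2)$ and $(3,4)$. This is an orthogonal change of variables. Under
the true parameter,
\[
x_t=2x_{t-1}+4g_t,\qquad y_t=\tfrac27y_{t-1}+\tfrac47g_t^*,
\]
with independent $\Nor(0,I_2)$ vectors $g_t$ and $g_t^*$. At a general parameter, the
residuals of the four sites become
\[
r_t=(I-\Gamma)x_t-\alpha x_{t-1}=\Pi x_t+2\alpha g_t,\qquad
s_t=(I+\Gamma)y_t-\alpha y_{t-1},
\]
where $\Pi=(1-\alpha/2)I-\Gamma$. The other sites carry independent autoregressions with
coefficient $\frac12$. Since $\E x_tx_t'=\frac{16}3(4^t-1)I$ and $N\sim4^m$,
\[
v(\xi)=N^{-1}\E\|S(\xi)\epsilon\|^2\to
1+\tfrac43(\alpha-\tfrac12)^2+\tfrac{64}9\fro{\Pi}^2 .
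\]
This limit exceeds $1$ unless $\xi=\xi_0$. As $f=O(1/n)$, both versions of (A.6) hold
with finite positive limits.

Suppose that $\hat\eta\toP\eta_0$. With probability tending to one, the derivative of
$\ell$ in $\Gamma$ vanishes at $\hat\eta$, that is,
\[
\frac1{m\hat\sigma^2}\sum_t(\hat r_tx_t'-\hat s_ty_t')
=(I-\hat\Gamma')^{-1}-(I+\hat\Gamma')^{-1}\toP4I-\tfrac47I .
\]
The process $y_t$ is a stable autoregression, so $m^{-1}\sum_t\hat s_ty_t'\toP\frac47I$.
With $\Omega=m^{-1}\sum_tx_tx_t'$, it follows that
\begin{equation}\label{eq:contra}
\hat\Pi\Omega+2\hat\alpha\,m^{-1}\sum_tg_tx_t'\toP4I,\qquad\text{while }\hat\Pi\toP0 .
\end{equation}

Solving the recursion backwards gives
\[
x_t=2^{t-m}x_m+\zeta_t,\qquad \zeta_t=-4\sum_{j=t+1}^m2^{t-j}g_j .
\]
Let $\omega$ be the smallest eigenvalue of $\Omega$, with unit eigenvector $e$. Testing
$\Omega$ on a unit vector orthogonal to $x_m$ shows that
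$\omega\le m^{-1}\sum_t\|\zeta_t\|^2=O_p(1)$. Hence
$e'\hat\Pi\Omega e=\omega\,e'\hat\Pi e=o_p(1)$, and $(e'x_m)^2\le m\omega=O_p(m)$. The
matrices $g_t\zeta_t'$ have mean zero and bounded variances, and they are uncorrelated
across $t$. Therefore
\[
\frac1m\sum_te'g_tx_t'e
=\frac{e'x_m}{m}\,e'\sum_t2^{t-m}g_t+e'\Big(\frac1m\sum_tg_t\zeta_t'\Big)e=o_p(1).
\]
Multiplying \eqref{eq:contra} by $e'$ on the left and $e$ on the right now gives $0=4$,
a contradiction. \qed

\end{document}
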